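# The random walk kernel is strictly positive definite on almost all labelled graphs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

**Motivation:** On a finite domain, the Maximum Mean Discrepancy (MMD) separates all distributions if its kernel is strictly positive definite. Borgwardt *et al.* (2006) proved this property for substring kernels and argued that efficient graph kernels cannot have it. They then compared samples of protein graphs with a random walk kernel. We ask how much a random walk kernel actually misses.

**Results:** With at least two vertex labels, the kernel is strictly positive definite outside an exponentially small fraction of graphs. Its MMD separates every distribution on the remaining graphs from every other distribution. For unlabelled graphs, it suffices to record whether each degree is high or low. Almost every graph with $n$ vertices and $\sigma\ge2$ labels is identified by its counts of walks of length at most $(2+o(1))\log_\sigma n$, and the constant 2 is optimal.

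**Conclusions:** The obstruction to universal graph kernels affects the random walk kernel only on rare graphs. The reason is arithmetic: a random graph and its labels generate the whole ring of integer matrices.

## 1 INTRODUCTION

### 1.1 Two-sample testing on graphs

Borgwardt *et al.* (2006) proposed MMD for deciding whether two samples of structured objects have a common source. Their Theorem 2.7 shows that the substring counts of distinct strings are linearly independent vectors. Hence no two distributions on a finite set of strings have the same expected counts.

For graphs they note an obstacle. A strictly positive definite kernel has an injective feature map, so evaluating it decides graph isomorphism (Gärtner *et al.*, 2003), for which no polynomial-time algorithm is known. Their graph experiment therefore uses a random walk kernel without a guarantee. In its basic form, this is the direct analogue of their string kernel: it counts how often each string of labels is read along a walk.

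### 1.2 What walk counts can detect

The obstacle concerns the worst case, and the random walk kernel does confuse some graphs, such as a hexagon and two triangles. But does the analogue of their Theorem 2.7 hold for *almost all* graphs?

There are two difficulties. First, the kernel keeps only totals over all starting vertices, so it offers no evident way to tell vertices apart. Without labels, even injectivity on almost all graphs is essentially a conjecture of spectral graph theory (Section 2.4). Second, MMD averages feature vectors, so we need linear independence among some $2^{n^2/2}$ graphs.

We show that one bit per vertex overcomes both difficulties. Call a graph *full* if its adjacency matrix and label projections generate every integer matrix.

- The kernel is strictly positive definite on full graphs. A distribution on full graphs has positive MMD from every other distribution (Theorem 2.3).
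- All but an exponentially small fraction of labelled graphs are full. Marking $C\log^2n$ vertices of a random graph with one common label already gives fullness with high probability. So does adding random noise to an arbitrary graph with two large label classes (Theorem 3.1).
- All but an exponentially small fraction of unlabelled graphs become full when their vertices are labelled by high or low degree (Theorem 3.2).
- The walk length needed to identify a random labelled graph is $2\log_\sigma n+O(\log\log n)$ (Theorem 3.4).

**Outline of this article** Section 2 connects fullness to MMD and develops a counting argument that works in all characteristics at once. Section 3 applies it to random graphs. Section 4 discusses the limits of the results.

## 2 MMD AND THE WALK RING

Graphs are finite, nonempty, simple and undirected. Vertices carry labels from an alphabet of size $\sigma$, and isomorphisms preserve labels. For a graph $G$ with $n=n_G$ vertices, let $A$ be its adjacency matrix and $P_a$ the diagonal projection onto the vertices labelled $a$. We add a superscript $G$ when needed.

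A word $w=a_0\cdots a_\ell$ has $\ell\ge0$ *steps*. The number of walks that read $w$ is
$$
\#_w(G)=\mathbf 1^\top M_w\mathbf 1,\qquad M_w:=P_{a_0}AP_{a_1}\cdots AP_{a_\ell}.
$$
Let $\mathcal X$ be a finite set of pairwise non-isomorphic graphs. A random walk kernel on $\mathcal X$ is a convergent sum
$$
k(G,H)=\sum_w\gamma_w\,\#_w(G)\,\#_w(H),\qquad\gamma_w>0.
$$
For geometric weights $\gamma_w=\gamma^\ell$, it is computed by solving one linear system of order at most $n_Gn_H$ (Gärtner *et al.*, 2003; Vishwanathan *et al.*, 2010). For distributions $p,q$ on $\mathcal X$,
$$
\mathrm{MMD}^2[p,q]=\sum_w\gamma_w\left(\mathbf E_p\#_w-\mathbf E_q\#_w\right)^2.
$$
Thus MMD vanishes exactly when all expected walk counts agree. Likewise, strict positive definiteness means that the vectors $(\#_w(G))_w$ are linearly independent.

DEFINITION 2.1. *The walk ring of $G$ is the ring generated by $A$ and the $P_a$, that is, the integer span of the matrices $M_w$. The graph is full if this ring is $\mathbb Z^{n\times n}$.*

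For example, a connected graph with pairwise distinct labels is full. Refining the labels of a full graph keeps it full.

### 2.1 MMD on full graphs

Working over the integers lets us turn a change of basis into a permutation.

LEMMA 2.2. *Let $G$ be full. If an invertible real matrix $T$ satisfies $A^H=TA^GT^{-1}$ and $P_a^H=TP_a^GT^{-1}$ for all $a$, then $H\cong G$.*

**Proof.** The map $\psi(M)=TMT^{-1}$ sends $M_w^G$ to $M_w^H$. By fullness it sends integer matrices to integer matrices. It also commutes with transposition, because transposing $M_w$ reverses $w$.

A symmetric idempotent integer matrix $N$ satisfies $N_{jj}=\sum_iN_{ij}^2$, so it is diagonal with entries in $\{0,1\}$. Since $\psi$ is injective and preserves rank, there is a permutation $\pi$ with $\psi(e_ie_i^\top)=e_{\pi i}e_{\pi i}^\top$. It follows that $\psi(e_ie_j^\top)=c_{ij}e_{\pi i}e_{\pi j}^\top$, where the $c_{ij}$ are integers and $c_{ij}c_{ji}=1$.

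Therefore $\pi$ preserves labels and $A^H_{\pi i,\pi j}=\pm A^G_{ij}$. Both matrices are nonnegative, so $\pi$ is an isomorphism. ∎

THEOREM 2.3. *Let $k$ be a random walk kernel on $\mathcal X$.*

1. *The kernel is strictly positive definite on the full graphs in $\mathcal X$.*
2. *If all graphs in $\mathcal X$ have the same order, then $\mathrm{MMD}[p,q]=0$ implies $p(G)=q(G)$ for every full $G$.*
3. *For any $\mathcal X$, if $p$ is supported on full graphs and $q$ is arbitrary, then $\mathrm{MMD}[p,q]=0$ implies $p=q$.*

**Proof.** Let $\mathcal A$ be the real algebra of tuples $M=(M^H)_{H\in\mathcal X}$ generated by $(A^H)_H$ and the $(P_a^H)_H$. It contains the identity and is closed under transposition. For $M\in\mathcal A$, the function $f_M(H)=\mathbf 1^\top M^H\mathbf 1$ is a finite linear combination of walk counts.

For full $G$, the map $M\mapsto M^G$ is onto $\mathbb R^{n_G\times n_G}$. Let $\mathcal A_G$ be the orthogonal complement in $\mathcal A$ of its kernel, under the trace inner product. This is a two-sided ideal, closed under transposition, and it maps isomorphically onto $\mathbb R^{n_G\times n_G}$. Its unit $E_G$ is a symmetric central idempotent of $\mathcal A$.

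Suppose $E_G^H\ne0$. Its range is a module over this matrix algebra, hence a direct sum of copies of $\mathbb R^{n_G}$ on which each $M$ acts as $M^G$. In particular,
$$
\operatorname{rank}E_G^H\ge n_G.\tag{1}
$$
If $n_H=n_G$, then $\mathbb R^{n_H}$ is a single such copy. The same holds if $H$ is full, since $\mathbb R^{n_H}$ is then irreducible. In both cases Lemma 2.2 gives $H=G$. Thus
$$
E_G^H=0\quad\text{if }H\ne G\text{ and either }H\text{ is full or }n_H=n_G.\tag{2}
$$
So $f_{E_G}/n_G$ is the indicator of $G$, both among full graphs and among graphs of order $n_G$. This proves parts 1 and 2.

For part 3, let $G$ range over the support of $p$. By (2), $E_GE_{G'}=0$ for $G\ne G'$. Let $\Pi_G\in\mathcal A_G$ have $G$-component $\mathbf 1\mathbf 1^\top/n_G$, and put $t_G=f_{\Pi_G}/n_G\ge0$.

The element $\Pi=I-\sum_G\Pi_G$ is an orthogonal projection, so $f_\Pi\ge0$. Since $f_\Pi$ vanishes on the support of $p$ and has the same mean under $q$, it vanishes on the support of $q$. For $H$ in that support, this and (1) give
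$$
\sum_Gt_G(H)\,n_G=n_H\ge\sum_{G:\,t_G(H)>0}n_G.
$$
Hence $t_G(H)\ge1$ for some $G$. But $\mathbf E_q\sum_Gt_G=\mathbf E_p\sum_Gt_G=1$. So this $t_G(H)$ equals 1 and the others vanish. Then $n_H=n_G$ and $E_G^H\neq0$, and (2) gives $H=G$. Therefore $q$ is supported on full graphs, and part 1 yields $p=q$. ∎

### 2.2 Counting over all fields at once

Fullness can fail modulo any prime, and that prime may depend on the graph. The next lemma avoids a union bound over primes. It is a version of the zero-pattern bound of Rónyai *et al.* (2001). The subset-sum argument that makes it uniform over fields is due to Nelson (2018).

Say that an integer polynomial has *size at most* $D$ if its degree is at most $D$ and the absolute values of its coefficients sum to at most $2^D$. A determinant of order $m$ with entries of size at most $D$ has size at most $m(D+m)$.

LEMMA 2.4. *Let $f_0,\dots,f_c\in\mathbb Z[\theta_1,\dots,\theta_\nu]$ have size at most $D$, where $\nu\ge1$ and $D\ge\max(2,c)$. Let $Z$ consist of all $z\in\{0,1\}^c$ for which some field $\mathbb F$ and some $\theta\in\mathbb F^\nu$ satisfy*
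$$
f_0(\theta)\ne0,\qquad f_i(\theta)=z_if_0(\theta)\quad(1\le i\le c).
$$
*Then $|Z|\le D^{7\nu}$.*

**Proof.** For $z\in Z$ put
$$
h_z=\prod_{i:z_i=1}f_i\prod_{i:z_i=0}(f_0-f_i).
$$
At a point witnessing $z'\in Z$, this polynomial is nonzero exactly when $z=z'$. Hence the $2^{|Z|}$ subset sums of the $h_z$ are distinct integer polynomials.

Each sum has degree at most $D^2$, and its coefficients have absolute value at most $2^c2^{c(D+1)}\le2^{3D^2}$. There are at most $(D^2+1)^\nu$ relevant monomials. Counting such polynomials gives $|Z|\le4D^2(D^2+1)^\nu\le D^{7\nu}$. ∎

### 2.3 Eigenspaces and invariant subspaces

An invariant subspace lets us compute a block of $A$ from the other entries. This is useful only if the subspace has a short description. We obtain one by first showing that eigenspaces are small.

Below, $n\ge2$ and $K\ge1$ is a sufficiently large absolute constant. We write $M[S,T]$ for a submatrix and $M[S]$ for the rows in $S$. A random graph is *$\rho$-noisy* if its edges are independent, with probabilities in $[\rho,1-\rho]$.

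LEMMA 2.5. *Let $T$ be a fixed vertex set in a $\rho$-noisy graph, and let $h\ge2$. The probability that $A[T,T]$ has an eigenspace of dimension $h$ over some field is at most $n^{Kh}e^{-\rho h(h-1)/2}$.*

**Proof.** Suppose $M=A[T,T]-\lambda I$ has nullity $h$, and let $S$ index a basis of its row space. By symmetry, the columns in $S$ are independent. Every row of $M[T,S]$ is a combination of the rows of $M[S,S]$, so $M[S,S]$ is invertible. With $R=T\setminus S$,
$$
M[R,R]=M[R,S]\,M[S,S]^{-1}M[S,R].
$$
There are at most $n^h$ choices of $R$. Fix one and condition on all pairs not contained in $R$. The $\binom h2$ remaining entries are ratios of integer polynomials in $\lambda$ of size $n^{O(1)}$, with common denominator $\det M[S,S]$. Lemma 2.4 leaves $n^{O(1)}$ possible patterns. Each has probability at most $(1-\rho)^{\binom h2}$. ∎

Now fix an integer $g\ge1$ and an ordered partition $(V_1,V_2)$ of the vertices, and write
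$$
A=\begin{pmatrix}X&B\\B^\top&Y\end{pmatrix}.
$$
For $I_i\subseteq V_i$, call $A$ *$(I_1,I_2)$-reducible* if there are an algebraically closed field $\mathbb F$ and subspaces $U_i\subseteq\mathbb F^{V_i}$ such that:

- all eigenspaces of $X$ and $Y$ over $\mathbb F$ have dimension at most $g$;
- $XU_1\subseteq U_1$, $YU_2\subseteq U_2$ and $B^\top U_1\subseteq U_2$;
- restriction to the coordinates $I_i$ is a bijection $U_i\to\mathbb F^{I_i}$ for $i=1,2$.

Put $d=|I_1|+|I_2|$ and $J=V_2\setminus I_2$.

LEMMA 2.6. *Let $d\ge1$. Fix $X$, $Y$ and all entries of $B$ outside $I_1\times J$. At most $n^{Kgd}$ values of $B[I_1,J]$ make $A$ $(I_1,I_2)$-reducible.*

**Proof.** Take a Jordan basis of $X$ on $U_1$, so that
$$
(X-\lambda_jI)u_j=\varepsilon_ju_{j-1},\qquad\varepsilon_j\in\{0,1\},\quad\varepsilon_1=0.\tag{3}
$$
As in Lemma 2.5, deleting a set $R_j$ of at most $g$ rows, and the same columns, makes $X-\lambda_jI$ invertible. Do the same for $Y$ on $U_2$. There are at most $(2(n+1)^g)^d$ choices for all the $\varepsilon_j$ and $R_j$. Fix one.

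Let $\theta$ list all the $\lambda_j$ and the coordinates of each $u_j$ on $R_j$, for both bases. This is at most $(g+1)d$ parameters. The rows of (3) outside $R_j$, taken over all $j$, form a square linear system for the remaining coordinates. It has order at most $n^2$ and is block triangular with invertible diagonal blocks.

By Cramer's rule, after clearing the denominator, a basis of $U_i$ is given by the columns of a matrix $\Phi_i(\theta)$. Its entries are integer polynomials of size $n^{O(1)}$. These polynomials depend only on $X$, $Y$ and the fixed choices, and in particular not on $\mathbb F$.

Put $\Psi_i=\Phi_i\,\Phi_i[I_i]^{-1}$, so that $\Psi_i[I_i]$ is the identity. Every $y\in U_2$ satisfies $y[J]=\Psi_2[J]\,y[I_2]$. Applying this to the columns of $B^\top\Psi_1$ gives
$$
B[I_1,J]^\top=\Psi_2[J]\,B[V_1,I_2]^\top\Psi_1-B[V_1\setminus I_1,J]^\top\Psi_1[V_1\setminus I_1].
$$
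Only fixed entries of $B$ occur on the right. Its entries are ratios of integer polynomials of size $n^{O(1)}$, with common denominator $\det\Phi_1[I_1]\det\Phi_2[I_2]$, which is nonzero at $\theta$. (Empty determinants equal 1.) Lemma 2.4 allows $n^{O(gd)}$ values of the block. Summing over the fixed choices proves the claim. ∎

LEMMA 2.7. *Split the vertices of $G$ into two unions of label classes, each of size at least $s\ge1$. Suppose that, over every field, the two diagonal blocks of $A$ have no eigenspace of dimension above $g$. If $G$ is not full, then for one ordering of the two parts, $A$ is $(I_1,I_2)$-reducible for some $I_1,I_2$ with*
$$
d\ge1,\qquad|I_1|\,|J|\ge sd/4.\tag{4}
$$

**Proof.** A proper subgroup of $\mathbb Z^{n\times n}$ lies in a subgroup of prime index. So the walk ring spans a proper unital subalgebra of $\mathbb F^{n\times n}$, where $\mathbb F$ is the algebraic closure of some finite prime field. Burnside's theorem says that such an algebra has an invariant subspace $U\ne0,\mathbb F^n$.

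Invariance under the $P_a$ gives $U=U_1\oplus U_2$. Put $d_i=\dim U_i$, $n_i=|V_i|$ and $x_i=d_i/n_i$. The generators are symmetric, so $U^\perp$ is invariant too, and its two components have dimensions $n_i-d_i$. We may therefore assume $x_1+x_2\le1$. Then $2x_1x_2\le(x_1+x_2)/2$, and
$$
d_1(n_2-d_2)+d_2(n_1-d_1)=n_1n_2(x_1+x_2-2x_1x_2)\ge\frac{d_1n_2+d_2n_1}{2}\ge\frac{s(d_1+d_2)}2.
$$
Order the parts so that the first term on the left is the larger. Choose any $I_i$ on which restriction of $U_i$ is bijective. ∎

### 2.4 Related methods

Almost all graphs can be canonically labelled in polynomial time (Babai *et al.*, 1980). It is therefore easy to design *some* efficient kernel that is strictly positive definite on almost all graphs. Randomized representations that are complete in expectation are also known (Welke *et al.*, 2023). Our question concerns the existing walk kernel, which is weaker than colour refinement (Dell *et al.*, 2018; Kriege, 2022). Kriege *et al.* (2020) survey work on its expressivity.

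Walk counts recorded *separately for each starting vertex* identify almost all graphs. This follows from the theorem of O'Rourke and Touri (2016) that the vectors $A^j\mathbf 1$ almost always span $\mathbb R^n$; see also Verbitsky and Zhukovskii (2023). The kernel discards this information. Its totals give only an orthogonal similarity, by a standard Gram matrix argument (see Grohe *et al.*, 2022) that we reuse in Section 3.3.

Without labels, and when those vectors span, the totals are equivalent to the spectra of the graph and its complement. That these two spectra determine almost all graphs is a weaker form of the conjecture of van Dam and Haemers (2003). We know of no proof of either form. Wang (2017) gives an arithmetic sufficient condition, and Koval and Kwan (2024) find exponentially many graphs determined by their spectrum. The idea of excluding non-permutation similarities one prime at a time comes from Wang's work. Lemma 2.2 uses it in a form that can be verified for random labelled graphs.

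Kravchenko *et al.* (2012) study generators of integer matrix rings through their reductions modulo primes, with entries drawn from growing ranges. Klep and Špenko (2016) show that words of logarithmic length in generic matrices span the full matrix algebra. Neither setting covers symmetric zero-one matrices of growing order.

## 3 RANDOM GRAPHS

### 3.1 Noisy graphs with given labels

**Scenario** The labels are fixed and the graph is $\rho$-noisy. This includes uniformly random graphs. It also includes any given graph in which each vertex pair is misrecorded independently with probability $\rho\le1/2$.

THEOREM 3.1. *There is an absolute constant $C$ with the following property. Let $G$ be $\rho$-noisy on $n\ge2$ vertices. Suppose some label is present on at least $s$ vertices and absent from at least $s$. If $\rho^2s\ge C\log^2n$, then*
$$
\Pr(G\text{ is not full})\le e^{-\rho s/10}.
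$$

**Proof.** Split the vertices according to that label, and set $g=\lfloor\rho s/(24K\log n)\rfloor$. For large $C$, the hypothesis gives
$$
g\ge1,\qquad\rho g\ge4K\log n,\qquad\rho g^2\ge\rho s.
$$
By Lemma 2.5, the probability that either diagonal block has an eigenspace of dimension above $g$, over any field, is at most
$$
2\sum_{h>g}n^{Kh}e^{-\rho gh/2}\le2\sum_{h>g}e^{-\rho gh/4}\le2e^{-\rho s/4}.
$$
Outside this event, Lemma 2.7 applies. For each $d$, there are at most $2n^d$ choices of the ordering and of $I_1,I_2$. By Lemma 2.6 and (4), the remaining failure probability is at most
$$
\sum_{d\ge1}2n^dn^{Kgd}e^{-\rho sd/4}\le\sum_{d\ge1}e^{-\rho sd/8}\le2e^{-\rho s/8}.
$$
For large $C$, the two bounds sum to at most $e^{-\rho s/10}$. ∎

**Results** Fix $\sigma\ge2$ and draw labels and edges uniformly. We may take $s=n/(2\sigma)$ except with exponentially small probability. Theorems 2.3 and 3.1 then show that the kernel is strictly positive definite outside an exponentially small fraction of the labelled graphs on $n$ given vertices.

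Now let $p$ be any mixture of laws satisfying Theorem 3.1 with the same $n,\rho,s$. By Theorem 2.3(2), every distribution $q$ on $n$-vertex graphs with $\mathrm{MMD}[p,q]=0$ is within $e^{-\rho s/10}$ of $p$ in total variation.

For $\rho=1/2$, the exponent has the right order in $s$. Take two label classes of sizes $n-s$ and $s$, with $n-s$ odd. Modulo 2, the first block $X$ is alternating of odd order, so it has a null vector $u\neq0$. With probability $2^{-s}$ we also have $B^\top u=0$. Then $u$ spans an invariant line, and the graph is not full.

### 3.2 Graphs without labels

**Scenario** When no labels are supplied, it is common to use degrees. We need only one bit: label a vertex *high* if its degree is at least $n/2$, and *low* otherwise. The labels now depend on the edges, so Theorem 3.1 does not apply directly.

THEOREM 3.2. *There is $c>0$ such that, for all large $n$, a uniformly random graph on $n$ vertices with these labels is full with probability at least $1-e^{-cn}$.*

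**Proof.** Put $g=\lceil n^{2/3}\rceil$ and $\beta=1/1024$. We first show that each of the following fails with exponentially small probability.

(a) *No induced subgraph has an eigenspace of dimension above $g$ over any field.* Sum Lemma 2.5 over $h>g$ and over the $2^n$ vertex sets.

(b) *No degree is shared by more than $\beta n/100$ vertices.* Fix a set of $t=\lceil\beta n/100\rceil$ vertices and condition on the edges inside it. Their degrees are then independent, and each takes a given value with probability at most $2/\sqrt n$. The failure probability is at most $n2^n(2/\sqrt n)^t$.

(c) *Both labels occur at least $\beta n$ times.* We use McDiarmid's (1989) inequality: a function of $N$ independent bits, each changing it by at most 2, deviates from its mean by $t$ in a given direction with probability at most $e^{-t^2/(2N)}$.

Let $z_v=\deg v-(n-1)/2$, so that $v$ is high exactly when $z_v>0$. For large $n$, both $\sum_v\max(z_v,0)$ and $\sum_v\max(-z_v,0)$ have mean at least $n^{3/2}/8$. Each is thus at least $n^{3/2}/16$, except with probability $e^{-n/256}$. On the other hand, for $|T|\le\beta n$,
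$$
\Pr\Big(\Big|\sum_{v\in T}z_v\Big|\ge n^{3/2}/16\Big)\le2e^{-n/(512\beta)}=2e^{-2n}.
$$
A union bound over $T$ proves (c).

If (a)–(c) hold and $G$ is not full, Lemma 2.7 applies with $s=\beta n$. Fix $d$ and the disjoint sets $I_1,I_2$, in at most $(2n)^d$ ways, and condition on $G-I_1$.

The label of a vertex outside $I_1$ is now determined unless its degree in $G-I_1$ lies in $[n/2-d,n/2)$. Such a vertex has its final degree in $[n/2-d,n/2+d)$. If there are more than $\beta nd/50$ such vertices, then (b) fails for every completion, and we discard this case. Otherwise there are at most $2^{1+d+\beta nd/50}$ candidates for the ordered label partition.

For each candidate with $I_i\subseteq V_i$ that satisfies (4), condition further on all pairs outside $I_1\times J$ and apply Lemma 2.6. The total probability is at most
$$
\sum_{d\ge1}(2n)^d\,2^{1+d+\beta nd/50}\,n^{Kgd}\,2^{-\beta nd/4}.
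$$
This is exponentially small because $g\log n=o(n)$. ∎

**Results** Theorem 2.3 therefore applies to almost all unlabelled graphs, using either this bit or the degrees themselves as labels. There is also a purely spectral consequence.

COROLLARY 3.3. *For large $n$, all but a fraction $e^{-cn}$ of the graphs on $n$ given vertices are determined up to isomorphism by the simultaneous similarity class of their adjacency and Laplacian matrices.*

**Proof.** The two matrices sum to the diagonal degree matrix. By interpolation on $\{0,\dots,n-1\}$, the high and low projections are fixed polynomials in that matrix. Apply Theorem 3.2 and Lemma 2.2. ∎

### 3.3 Length of the walks

**Scenario** The kernel is often truncated. Say that *$\ell$ steps identify $G$* if every graph with the same counts $\#_w$, for all words of at most $\ell$ steps, is isomorphic to $G$.

THEOREM 3.4. *Fix $\sigma\ge2$, and draw the edges and labels of $G$ uniformly. With probability tending to one, the least number of steps that identify $G$ is*
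$$
2\log_\sigma n+O(\log\log n).
$$

**Proof.** *Lower bound.* Let $\ell=\lfloor2\log_\sigma n-3\log_\sigma\log n\rfloor$. There are $O(n^2/\log^3n)$ words of at most $\ell$ steps, and each count is at most $n^{\ell+1}=e^{O(\log^2n)}$. So there are $e^{O(n^2/\log n)}$ lists of counts. Each identifies at most $n!$ graphs on the given vertices. In total this is $o(2^{\binom n2})$ graphs.

*Reduction of the upper bound.* Suppose $G$ is full and the vectors $x_w=M_w^G\mathbf 1$, for words of at most $L$ steps, span $\mathbb R^n$. Let $H$ have the same counts up to $2L+1$ steps, and put $y_w=M_w^H\mathbf 1$. The zero-step counts give $n_H=n$.

Each of $x_w^\top x_{w'}$ and $x_w^\top A^Gx_{w'}$ is either identically zero or a walk count of at most $2L+1$ steps. So these numbers agree with their counterparts in $H$. Hence an orthogonal matrix $Q$ sends every $x_w$ to $y_w$, and $Q^\top A^HQ=A^G$. Both $x_w$ and $y_w$ are supported on the label class of the first letter of $w$, so $Q$ also intertwines the $P_a$. Lemma 2.2 gives $H\cong G$.

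By Theorem 3.1, it remains to obtain spanning for $L=\log_\sigma n+O(\log\log n)$. It suffices to do so modulo 2.

*Notation modulo 2.* Condition on labels for which every class has between $0.9n/\sigma$ and $1.1n/\sigma$ vertices. The form $\alpha(x,y)=x^\top Ay$ is a uniformly random alternating form on $\mathbb F_2^n$.

Call a subspace *graded* if all $P_a$ preserve it. Orthogonality refers to the dot product. The *radical* of $U$ is $\operatorname{rad}U=U\cap U^\perp$, and $U$ is *nondegenerate* if this is zero. Put $U^+=U+\sum_aP_aAU$. The span $S_j$ of the vectors $x_w$ with at most $j$ steps is graded, and $S_{j+1}=S_j^+$.

*Reaching small codimension.* We reveal $\alpha$ in blocks, in the manner of the block Lanczos method (Montgomery, 1995). At stage $j$ we have:

- a graded nondegenerate space $W_j$, with orthogonal projection $\pi_j$;
- a graded subspace $F_j\subseteq W_j$ of dimension $d_j$;
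- known vectors $v_1,\dots,v_{d_j}\in S_j$ whose projections form a basis of $F_j$.

Only values of $\alpha$ with an argument in $W_j^\perp$ have been revealed, and its restriction to $W_j$ is conditionally uniform. Start with $W_0=\mathbb F_2^n$ and $F_0=S_0$, so that $d_0=\sigma$.

Within each label class, adjoin to $F_j$ vectors of $W_j$ dual to a basis of its radical. This gives a graded nondegenerate space $N_j\subseteq W_j$ with
$$
\dim N_j=d_j+\dim\operatorname{rad}F_j\le2d_j.
$$
Set $W_{j+1}=W_j\cap N_j^\perp$ and reveal $\alpha$ on $N_j\times W_j$. Since $v_i\in W_{j+1}^\perp$, the vectors $Av_i$ are now known. For $y\in W_{j+1}$,
$$
y^\top Av_i=\alpha(\pi_jv_i,y)+\alpha(v_i-\pi_jv_i,y).
$$
The second term was known before, and the block $N_j\times W_{j+1}$ was uniform. So the vectors $\pi_{j+1}Av_i$ are independent and uniform in $W_{j+1}$. Let $F_{j+1}$ be spanned by their label components $\pi_{j+1}P_aAv_i$. This completes the stage.

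Run $r=\lceil\log_\sigma n\rceil+16\sigma+2$ stages. Write $m_{j,a}=\dim P_aW_j$ and $t=\lceil\log_2n\rceil$. Since $b$ uniform vectors in dimension $m$ are dependent with probability at most $2^{b-m}$, with probability $1-o(1)$ we have
$$
\dim P_aF_{j+1}\ge\min(d_j,\ m_{j+1,a}-t)\qquad\text{for all }j<r\text{ and all }a.\tag{5}
$$

We claim that (5) forces $m_{r,a}\le t$ for every $a$. Suppose instead that $m_{r,a}>t$ for some $a$. For $j\le r-2$,
$$
\dim P_aF_{j+1}\le m_{j+1,a}-m_{j+2,a}<m_{j+1,a}-t,
$$
so (5) gives $d_0\le\dots\le d_{r-1}$. As long as $d_0+\dots+d_j\le n/(8\sigma)$, every label $b$ has $m_{j+1,b}\ge0.65n/\sigma\ge d_j+t$, and hence $d_{j+1}=\sigma d_j$. At the first index where this sum exceeds $n/(8\sigma)$, we therefore have $j\le\log_\sigma n$ and $d_j>n/(16\sigma)$. Monotonicity gives $\sum_{j<r}d_j>n$, a contradiction.

Next we bound the radicals. Take $d$ uniform vectors in a nondegenerate space of dimension $m$. A fixed nonzero vector is orthogonal to all of them with probability $2^{-d}$. Given this, it lies in their span with probability at most $2^{d-m+1}$. So the radical of their span has expected dimension at most 2, and
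$$
\mathbf E\sum_{j<r}\dim\operatorname{rad}F_j\le2\sigma r.
$$

The vectors chosen at stage $j$ lie in $W_{j+1}^\perp$ and are independent modulo $W_j^\perp$. Hence the vectors from all stages are independent, and
$$
\operatorname{codim}S_r\le n-\sum_{j<r}d_j=\dim W_r+\sum_{j<r}\dim\operatorname{rad}F_j.
$$
By the claim and Markov's inequality, this is at most $\log^2n$ with probability $1-o(1)$.

*Removing the last dimensions.* We show that, with probability $1-o(1)$, every graded $U$ of dimension $1\le d\le\log^2n$ has $\dim U^+>3d/2$.

Otherwise there are graded spaces $U\subseteq U'$ with $\dim U'\le3d/2$ and $AU\subseteq U'$. Choosing basis vectors within single label classes shows that there are at most $(\sigma2^{0.55n})^{3d/2}$ such pairs. For a fixed pair, choose a subspace of $U'^\perp$ of dimension at least $n-5d/2$ that meets $U$ trivially. The pairing $\alpha$ between it and $U$ is uniform and must vanish. This has probability at most $2^{-d(n-5d/2)}$. The sum over all pairs and all $d$ tends to zero.

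Finally, symmetry of $A$ gives $(S_{j+1}^\perp)^+\subseteq S_j^\perp$. From stage $r$ onwards, each step therefore multiplies the codimension by at most $2/3$. It reaches zero after $O(\log\log n)$ further steps. ∎

**Results** Both the labels and the distinction between graphs and distributions matter here. With a single label, the same count as in the lower bound shows that $\Omega(n/\sqrt{\log n})$ steps are necessary. With $\sigma\ge2$ labels, the kernel truncated at $\ell$ steps has rank at most $2\sigma^{\ell+1}$. Strict positive definiteness on almost all graphs thus requires $\ell=\Omega(n^2)$, although injectivity needs only logarithmic length. The geometric kernel includes all lengths at polynomial cost.

## 4 DISCUSSION AND CONCLUSIONS

The string theorem of Borgwardt *et al.* (2006) extends to walks in almost all graphs, once each vertex carries one bit. The bit may be given in advance or computed from the degree. For a null distribution on full graphs, the resulting MMD is positive against every alternative, including alternatives supported on exceptional graphs.

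These results concern whether MMD vanishes. They give no useful lower bound on its value, and hence no sample size guarantee. With balanced labels, Theorem 3.1 needs a noise rate of order at least $\log n/\sqrt n$, so it does not cover random graphs of bounded degree. We have not settled the case of a single label. We also do not know whether walks of polynomial length suffice for strict positive definiteness on almost all graphs.
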